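# On the Complexity of the Sparse End of the Weighted Fused Lasso Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution path of the weighted 1D fused lasso on $n$ samples has $\Theta(n^2)$ linear segments in the worst case [1]. In practice, one often starts from the constant solution and stops when the solution has $k$ constant blocks. We prove that this part of the path has $\mathcal O(nk)$ segments, for every input and all weights. The bound is tight, even for instances whose solution never has more than $k$ blocks along the way. We also prove that the whole path has $\mathcal O(nr)$ segments if the input has $r$ monotone runs, which is again tight. If only the solution at which we stop has $r$ runs, the same bound holds for the part traversed, up to an inverse Ackermann factor.

## I. Introduction

Given $y\in\mathbb R^n$, weights $\alpha_j\ge0$ and $\gamma\ge0$, the weighted 1-D fused lasso (W1FL) computes

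$$x(\gamma)=\arg\min_{x\in\mathbb R^n}\ \frac12\sum_{j=1}^n(x_j-y_j)^2+\gamma\sum_{j=1}^{n-1}\alpha_j|x_{j+1}-x_j|. \tag{1}$$

For one value of $\gamma$, taut string methods solve (1) directly [2], [3], [4]. To choose $\gamma$, one follows the *solution path* $\gamma\mapsto x(\gamma)$. This path is continuous and piecewise linear, and homotopy algorithms take one step at each *knot*, where the linear segment changes [5], [6].

With equal weights, fused neighbors stay fused as $\gamma$ grows, so there are at most $n$ segments [7]. Bento, Furmaniak and Ray [1] showed that general weights let neighbors "un-fuse", and that the worst case is then $\Theta(n^2)$. For the general lasso it is exponential [8].

Often only the sparse end of the path is wanted. A *block* of a vector is a maximal constant stretch. A vector has $r$ *runs* if its indices can be split into $r$ intervals on each of which it is weakly monotone. In change point detection, one decreases $\gamma$ from $\infty$ until there are $k\ll n$ blocks [9], [10]. In taut string regression, one controls the number of local extrema, and hence of runs [2]. Let $T(\gamma_0)$ be the number of segments of the path on $[\gamma_0,\infty)$. *If the solution at $\gamma_0$ is simple, must the path that leads to it be short?*

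With equal weights, $k$ blocks at $\gamma_0$ give $T(\gamma_0)\le k$. With general weights, change points can be created and discarded repeatedly, and $x(\gamma_0)$ keeps no record of them. The weighted algorithm of [10] takes $k$ steps, but it never discards a change point and so only approximates the path. Arnold and Tibshirani [11] point out the value of stopping early, but analyze only the cost per step. The best bound on $T(\gamma_0)$ that we know of is the $\mathcal O(n^2)$ of [1], even for constant $k$.

$\bullet$ We show that the worst case is $\Theta(nk)$. We also show that the worst case for the whole path is $\Theta(nr)$ when $y$ has $r$ runs.

Taking $k=n$ or $r=n$ recovers both bounds of [1]. At the other extreme, an input with a bounded number of local extrema has a path of length $\mathcal O(n)$ under *every* choice of weights. Conditions for a linear bound were asked for in [1].

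## II. Main results

We use the taut string form of (1). Call $0,\dots,n$ the *nodes*. Put $\alpha_0=\alpha_n=0$, $Y_j=\sum_{i\le j}y_i$ and $X_j=\sum_{i\le j}x_i(\gamma)$. The *gate* of node $j$ is the interval $[Y_j-\gamma\alpha_j,\,Y_j+\gamma\alpha_j]$.

**Theorem 1** ([1], [3], [4]). *Each $X_j$ lies in its gate. It is the top of the gate if $x_j<x_{j+1}$, and the bottom if $x_j>x_{j+1}$.*

This follows by summing the first $j$ optimality conditions of (1). We need some more notation.

- A node $j$ with $x_j\neq x_{j+1}$ is a *change point*, either an *up jump* or a *down jump*. The block $x_{a+1}=\dots=x_b$ has *ends* $a$ and $b$, and $X$ is linear between them.
- A point $(t,h,\gamma)\in\mathbb R^3$ stands for the line $\Lambda(j)=h+tj$, together with the gates at $\gamma$. Put
$$U_j=Y_j+\gamma\alpha_j-tj,\qquad L_j=Y_j-\gamma\alpha_j-tj.$$
The *planes* of node $j$ are $h=U_j$ and $h=L_j$.
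- Node $j$ is *high* if its gate is strictly above $\Lambda$, that is, $L_j>h$. It is *low* if $U_j<h$. In both cases it is *missed*.
- A vector $z\in\mathbb R^n$ is *$\gamma_0$-feasible* if its partial sums $W_j$, $0<j<n$, lie in the gates at $\gamma_0$. In particular, $x(\gamma_0)$ is $\gamma_0$-feasible and $y$ is $0$-feasible.

We make three observations.

**1)** Let $a$ be an up jump, and let $\Lambda$ pass through $(a,X_a)$ with slope $t$. If $t>x_a$, the nearest missed node to the left of $a$ exists and is high. If $t<x_{a+1}$, the same is true to the right. For a down jump, reverse the inequalities and replace high by low.

By symmetry we check only the first claim. Let $c<a$ be the smallest node with $x_i<t$ for all $c<i\le a$. Then $X>\Lambda$ on $[c,a)$, so no node there is low. Either $c=0$ or $c$ is a down jump. In both cases $X_c$ is the bottom of its gate, so $c$ is high.

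**2)** If $c<c'$ are high and no node between them is low, then $X\ge\Lambda$ on $[c,c']$. Otherwise $X-\Lambda$ has a negative minimum in $(c,c')$. The last node attaining it is an up jump, and is therefore low.

**3)** A *signed block* consists of two ends $a<b$ and a jump direction at each end other than $0$ and $n$. It *occurs* if it is a block of $x(\gamma)$, with these directions, throughout some open subinterval of $(\gamma_0,\infty)$. If $B$ signed blocks occur, then

$$T(\gamma_0)\le 2B+1. \tag{2}$$

The argument is essentially that of [1]. A signed block determines a chord between two gate ends. The chord is affine in $\gamma$, so it passes through all the intermediate gates exactly when $\gamma$ is in some closed interval. We claim that every knot $\gamma_c>\gamma_0$ is an endpoint of one of these $B$ intervals.

Let $X^-$ and $X^+$ be the affine functions of $\gamma$ that agree with $X$ just before and just after $\gamma_c$. If the claim fails, both satisfy all gate constraints on both sides of $\gamma_c$. A constraint that is tight at $\gamma_c$ is then identically tight for both. So $X^-$ and $X^+$ agree at $0$, at $n$, and at the change points of either. Both are linear between these nodes. Hence $X^-=X^+$, a contradiction.

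$\bullet$ We now state the upper bounds. We write $\operatorname{ack}^{-1}$ for the inverse Ackermann function. All implied constants are absolute.

**Theorem 2.** *For every $y$, all weights $\alpha\ge0$ and every $\gamma_0\ge0$:*

*(a) If some $\gamma_0$-feasible vector has $k$ blocks, then $T(\gamma_0)=\mathcal O(nk)$.*

*(b) If $y$ has $r$ runs, then $T(0)=\mathcal O(nr)$.*

*(c) If some $\gamma_0$-feasible vector has $r$ runs, then $T(\gamma_0)=\mathcal O\big(nr\operatorname{ack}^{-1}(\lceil n/r\rceil)\big)$.*

The feasible vector can be $x(\gamma_0)$. It can also be a true signal $\mu$ underlying $y$, once $\gamma_0\alpha_j\ge|\sum_{i\le j}(y_i-\mu_i)|$ for all $0<j<n$.

The idea is to cut the nodes into the blocks, or runs, of the feasible vector. Its partial sums are convex or concave on each piece, which restricts the order in which a line can meet high and low nodes. As a result, the number of signed blocks joining two pieces is governed by the sum of their lengths, and not by the product.

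*Proof.* Let $z$ be the feasible vector and $W$ its partial sums. In (b), take $z=y$ and $\gamma_0=0$.

*General position.* We may assume the following about the nodes $0<j<n$.

> **(G)** All weights are positive. In the half-space $\gamma>0$, no four planes share a point, and any three that share a point meet transversally.

Indeed, with positive weights, planes that meet in $\gamma>0$ belong to distinct nodes. If three are not transversal, their vector $(\pm\alpha_j)\in\mathbb R^3$ lies in the span of $(1)$ and $(j)$. If four meet, their vector $(\pm\alpha_j)\in\mathbb R^4$ lies in the span of $(1)$, $(j)$ and $(Y_j)$. So a generic, arbitrarily small increase of the weights gives (G), and it keeps $z$ feasible.

A small enough increase does not reduce $T(\gamma_0)$. Around each knot, choose three nearby values of $\gamma$ on which $x$ is not affine. This property persists, because $x$ is continuous in $\alpha$.

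From now on $\gamma>\gamma_0$. With $Z_j=W_j-tj$, we have

$$L_j<Z_j<U_j\qquad(0<j<n). \tag{3}$$

*Pieces.* Group the nodes $0<j<n$ according to the block, or run, of $z$ that contains the index $j$. In (c), cut these groups further, into at most $2r$ intervals of length at most $\lceil n/r\rceil$. Call the resulting $p$ intervals *pieces*. On each piece, $W$ is affine in (a), and convex or concave in (b) and (c).

Let $P$ and $Q$ be planes of nodes $a<b$ in a piece $I$. The pair is *admissible* if some point on $P\cap Q$, and on no other plane of $I$, satisfies the following.

- No node between $a$ and $b$ is missed.
- The nearest missed node of $I$ to the left of $a$, if there is one, is high when $P=U_a$ and low when $P=L_a$.
- The same holds for $Q$, to the right of $b$.

Let $A(I)$ be the number of admissible pairs. The next two lemmas are proved in the Supplementary Material.

**Lemma 3.** *If $I$ has $m$ nodes, then $A(I)=\mathcal O(m)$ in cases (a) and (b), and $A(I)=\mathcal O(m\operatorname{ack}^{-1}(m))$ in case (c).*

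**Lemma 4.** *Label each point "high" or "low" according to the leftmost missed node of a piece $J$, or "none" if no node of $J$ is missed. The part of any line of $\mathbb R^3$ in $\gamma>\gamma_0$ splits into at most $9$ intervals of constant label. The same holds for the rightmost missed node.*

*Blocks inside a piece.* At most $4n$ signed blocks have an end at $0$ or $n$. Take any other that occurs. As $\gamma$ varies, the line extending its chord traces a segment in $\mathbb R^3$. This segment lies on one plane of each end and, by (G), its generic point lies on no third plane. If both ends are in one piece, the two planes are admissible by observation 1.

*Blocks joining two pieces.* Fix pieces $I<J$ and the jump directions at the two ends. We claim that at most

$$1+8A(I)+8A(J) \tag{4}$$

such signed blocks occur.

Define $M(t,\gamma)$ as follows. Start from $+\infty$ if the jump in $I$ is up, and from $-\infty$ otherwise. Visit the nodes of $I$ from left to right, projecting the current value onto $[L_j,U_j]$ at each. This is the clipping recursion of dynamic programming for (1), cf. [12], at a fixed level $t$. Define $N(t,\gamma)$ likewise, using the jump in $J$ and visiting $J$ from right to left. Both functions are continuous, and their linear parts are planes of $I$ and of $J$, respectively.

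Projecting onto an interval that has $h$ in its interior keeps a value on the same side of $h$. So, at a point on no plane of $I$:

> **(∗)** $M>h$ if the rightmost missed node of $I$ is high, and $M<h$ if it is low. If there is none, $M-h$ has the sign of the starting value.

Now take a point on exactly one plane of $I$, say $U_a$, and apply (∗) at $h\pm\varepsilon$. We find that $M=h$ if and only if both of the following hold.

- No node of $I$ to the right of $a$ is missed.
- The nearest missed node of $I$ to the left of $a$ is high, or there is none and the starting value is $+\infty$.

Symmetric statements hold for $L_a$ and for $N$. They have two consequences. First, by observation 1, the segment traced by each block that we are counting satisfies $M=N=h$.

Second, consider a *crease* of $M$, that is, a segment across which $M$ changes from one plane to another. Take a generic point of the crease. Apply the criterion just beside it, on the side where $M$ is the plane of the smaller node. The status of all nodes other than these two is locally constant, so the two planes are admissible. The creases of the graphs of $M$ and $N$ therefore lie on at most $A(I)$ and $A(J)$ lines of $\mathbb R^3$, respectively.

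The slope of $M-N$ in $t$ is always $b-a\ge1$, for some $a\in I$ and $b\in J$. So $M=N=h$ defines a continuous curve $\Gamma$, with one point for each $\gamma$.

Let $\ell$ be a crease line of $M$. By (G), a point of $\Gamma\cap\ell$ lies on exactly one plane of $J$, and $\ell$ crosses that plane transversally. Hence $N-h$ changes sign along $\ell$ at this point. By (∗) for $N$, the label of Lemma 4 changes there too. Thus $|\Gamma\cap\ell|\le8$. The same bound holds for the crease lines of $N$.

The creases therefore cut $\Gamma$ into at most $1+8A(I)+8A(J)$ arcs. Each arc lies on a fixed plane of $I$ and a fixed plane of $J$. The segment of a block overlaps some arc, and its generic point lies on only two planes. So the arc determines the block, which proves (4).

*Summing up.* Let $A=\sum_IA(I)$. There are four choices of directions for each pair of pieces, so

$$B\le 4n+A+4\sum_{I<J}\big(1+8A(I)+8A(J)\big)\le 4n+2p^2+32pA.$$

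All three bounds now follow from (2) and Lemma 3. ∎

**Remark 5.** Theorem 2 also bounds running time. Suppose that each knot adds or removes a single change point. The only costly part of a step of the homotopy in [1] is to find when the chord of a new block leaves the gates. This amounts to intersecting a line with the polyhedron $\{L_j\le h\le U_j:\ a<j<b\}$.

A polyhedron in $\mathbb R^3$ with $m$ facets supports such queries in $\mathcal O(\log m)$ time, after $\mathcal O(m\log m)$ preprocessing [13]. Storing one for each dyadic interval of nodes gives $\mathcal O(\log^2n)$ time per step. A solution with $k$ blocks is then reached in $\mathcal O(nk\log^2n)$ operations.

$\bullet$ One family of examples shows that (a) and (b) are tight.

**Theorem 6.** *For all $8\le k\le n$ there are $y$ and $\alpha$ such that $y$ has at most $k$ blocks, $x(\gamma)$ has at most $k$ blocks for every $\gamma\ge1$, and*
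$$T(1)\ge\lfloor k/8\rfloor\,(n/4-2).$$

As in [1], we drive the string against a long convex sequence of weights, once per epoch. There, the string wraps around the whole sequence, which creates many change points at once. Here we drive it from both sides, lowering it on the left while raising it on the right. It then rolls along the sequence like a tangent, visiting every node but bending at no more than two at a time.

*Proof.* Let $K=\lfloor k/8\rfloor$, $m=n-4K-2\ge n/2-2$, $C=20n$ and $q=25n^2$. For $i=1,\dots,K$ and $\gamma\in[i,i+1]$, define

$$g_L(\gamma)=\max\{i-2(\gamma-i),\ i+1-2(i+1-\gamma)\},$$
$$g_R(\gamma)=\min\{i+C(\gamma-i),\ i+1+C(i+1-\gamma)\}.$$

After $K+1$, let $g_L$ and $g_R$ fall with slopes $-2$ and $-C$ until they reach $0$, and then stay at $0$. Both are nonnegative. If $\gamma\in[1,K+1]$ is at distance $\delta$ from the integers, then

$$\delta\le\gamma-g_L\le3\delta,\qquad (C-1)\delta\le g_R-\gamma\le(C+1)\delta. \tag{5}$$

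*The instance.* The functions $g_L$ and $g_R$ have $2K+2$ and $2K+1$ linear parts. Accordingly, split the nodes into $2K+2$ *left* nodes, $m$ *middle* nodes and $2K+1$ *right* nodes.

Assign the parts of $g_L$, in order of increasing $\gamma$, to the left nodes, going outward from the middle. Choose $Y_j$ and $\alpha_j$ so that a rising part is the top of its node's gate, and a falling part is the bottom. The constant part goes to node $0$, whose gate is $\{0\}$. Do the same with $g_R$ on the right, so that $Y_n=0$. The $j$th middle node has $Y=0$ and weight $1+e_j$, where $e_j=q^{\,j-m-1}$.

The input $y$ vanishes between consecutive middle nodes, so it has at most $4K+4\le k$ blocks. For $\gamma\ge1$ the instance has the following property.

> **(D)** If $\Lambda<g_L(\gamma)$ at all left nodes, the innermost missed left node exists and is high. If $\Lambda>g_L(\gamma)$ at all left nodes, it exists and is low. The same holds on the right, with $g_R$.

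To see this, consider the node of the current part of $g_L$. Its gate, and all gates further in, contain $g_L(\gamma)$, because their ends recede at least as fast as $g_L$ moves. If the current part falls, it is the bottom of its gate, and the top of the next gate outward is at most $g_L(\gamma)$. If it rises, it is the top, and the next bottom is at least $g_L(\gamma)$. If it is constant, it is the whole gate. Each case gives (D).

*No middle node is a down jump.* At such a node $X$ is negative. Take a line through that point of the string, with slope strictly between the two adjacent values of $x$. On at least one side the line stays negative. On that side no middle node is low, so by (D) the nearest missed node is high. This contradicts observation 1.

*At most two middle nodes are change points.* Suppose that the $j'$th and $j$th middle nodes, $j'<j$, are the ends of a block. Both are up jumps, so the line $\Lambda$ of the block has slope in $(0,\gamma e_j]$. Hence $\Lambda\ge\gamma-n\gamma e_j>0$ at all nodes, and $\Lambda\ge\gamma+\gamma e_j$ at the right nodes.

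No middle node is high. By observation 1, the innermost missed left and right nodes are thus high, and (D) gives

$$\gamma-n\gamma e_j\le g_L,\qquad \gamma+\gamma e_j\le g_R.$$

The second inequality forces $\gamma<K+1$. Then (5) gives $\delta/n\le\gamma e_j\le(C+1)\delta$. Since $q>n(C+1)$, at most one $j$ qualifies, which proves the claim. So $x(\gamma)$ has at most $4K+4\le k$ blocks for all $\gamma\ge1$.

*Every middle node is a change point in every epoch.* Fix $i\le K$ and $j\le m$. Let $\gamma=i/(1-e_j/4)$ and $E=\gamma e_j$. Then $\gamma\in(i,i+\frac12)$ and $\delta=E/4$. Let $\Lambda$ pass through the top $\gamma+E$ of the $j$th middle gate, with slope $2E$ or $3E$. By (5),

$$\Lambda\le\gamma-E<g_L\quad\text{to the left of this node},$$
$$\Lambda\le\gamma+(1+3n)E<\min\{\gamma+qE,\ g_R\}\quad\text{to its right}.$$

So no middle node is low and, by (D), the innermost missed left and right nodes are high. By observation 2, $X\ge\Lambda$ between them, with equality at the $j$th middle node. This holds for both slopes. Hence $x$ is at most $2E$ just before that node, and at least $3E$ just after it.

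*Counting.* On a segment, each jump $x_{j+1}-x_j$ is affine in $\gamma$, so at most two middle jumps are not identically zero. Each interval $(i,i+1)$ therefore meets at least $m/2$ segments, and contains at least $m/2-1\ge n/4-2$ knots. There are $K$ such intervals. ∎

## III. Future work

Reaching a solution with $k$ blocks takes at most $k$ segments with equal weights, and $\Theta(nk)$ in the worst case with general weights. In particular, a quadratic path needs an input with linearly many local extrema.

One gap remains. Theorem 6 matches Theorem 2(c) only up to the inverse Ackermann factor, and we do not know whether that factor is needed. It enters only through the last step of the proof of Lemma 3. It would also be useful to know whether a solution with few fused groups forces a short path when the chain in (1) is replaced by a tree.

---

# Supplementary Material

Both lemmas concern only the gates and $W$ on one piece, and all nodes below belong to that piece. Negating all heights exchanges high and low, so we may assume that $W$ is concave. Reversing the order of the nodes preserves concavity and the hypotheses on the piece, so left and right are symmetric.

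At any point, $Z_j$ is concave in $j$, so $H=\{j:Z_j>h\}$ is an interval of nodes. By (3), $H$ contains every node with $L_j\ge h$ and no node with $U_j\le h$. In particular:

> **(†)** No node with $U_j\le h$ lies between two nodes with $L_j\ge h$.

## IV. Proof of Lemma 3

We use three standard tools for counting the faces of envelopes; see [15].

- A polyhedron in $\mathbb R^3$ defined by $m$ half-spaces has at most $3m$ edges.
- A graph on $m$ ordered vertices with no two edges $(a,b)$, $(a',b')$ such that $a<a'<b<b'$ has at most $2m$ edges.
- A sequence on $m$ symbols with no equal neighbors and no alternating subsequence of length five has length at most $\lambda_3(m)=\mathcal O(m\operatorname{ack}^{-1}(m))$ [14].

Call a pair of nodes $a<b$ *shielded* if there are a point, called a *witness*, and a node $c>b$, such that

$$U_a=U_b=h<Z_c,\qquad U_j>h\ \text{ for all other } j\le c. \tag{6}$$

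Let $S$ bound the number of shielded pairs, for both the piece and its reversal. We first show that $A(I)=\mathcal O(m+S)$, and then bound $S$.

### A. Reduction to shielded pairs

Take an admissible pair, at a point that shows it to be admissible.

*Pairs $(L_a,L_b)$.* Suppose that some node to the left of $a$ is high. The nearest missed node on that side is low, which contradicts (†). The right side is symmetric, so no node is high. The pair thus defines an edge of

$$\mathcal L=\{h\ge L_j\text{ for all }j\}.$$

There are at most $3m$ such pairs.

*Pairs $(U_a,U_b)$.* If no node is missed, the pair defines an edge of $\{h\le U_j\text{ for all }j\}$. Otherwise, up to reversal, there is a nearest missed node $c>b$, and it is high. No node to the left of $a$ is missed, since the nearest one would be high, contradicting (†). So (6) holds. There are at most $3m+2S$ such pairs.

*Pairs $(U_a,L_b)$.* By (†), as in the previous cases, no node to the left of $a$ is missed and no node to the right of $b$ is high. We claim that

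$$L_j\le U_i\quad\text{for all } i<j. \tag{7}$$

If $i$ is not low, then $L_j\le h\le U_i$. If $i$ is low, then $i>b$ and $Z_i<h<Z_b$, so concavity gives $L_j<Z_j<Z_i<U_i$.

Equality holds in (7) for $(a,b)$. Hence $t=\varphi(\gamma)$, where

$$\varphi(\gamma)=\max_{i<j}\frac{Y_j-Y_i-\gamma(\alpha_i+\alpha_j)}{j-i}$$

is convex and piecewise linear.

Now take any point with $t=\varphi(\gamma)$ and any maximizing pair $(a,b)$, and put $h=U_a=L_b$. By (7), $U_i\ge h$ for $i<b$, and $L_j\le h$ for $j>a$. For $j\le a$, concavity and $Z_a<h<Z_b$ give $L_j<Z_j<h$. So $h=\max_jL_j$, and the planes of all maximizing pairs pass through one point.

Our admissible pair is therefore the only maximizing pair at its point. Hence distinct admissible pairs give distinct linear parts of $\varphi$, and it suffices to count corners.

At a corner of $\varphi$ there are two maximizing pairs, which by (G) involve exactly three planes. If they are $(a,b)$ and $(a,b')$, then $L_b$ and $L_{b'}$ define an edge of $\mathcal L$. If they are $(a,b)$ and $(a',b)$, then $a$ and $a'$ form a shielded pair, with $c=b$. So the corners lie on at most $3m+S$ lines of the $(t,\gamma)$-plane. A line contains at most two corners of a convex function. There are thus at most $1+2(3m+S)$ such pairs.

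The pairs $(L_a,U_b)$ are counted by reversal.

### B. Shielded pairs in case (a)

Here $Z$ is affine in $j$, and it is increasing because $Z_b<h<Z_c$. So $U_j>h$ also holds for $j>c$. The pair defines an edge of $\{h\le U_j\text{ for all }j\}$, and we may take $S=3m$.

### C. Shielded pairs in case (b)

Here $W=Y$, so $U_j=Z_j+\gamma\alpha_j$. Given a witness for $(a,b)$, define

$$f(j)=\frac1\gamma\Big(h-\max_{i\le j}Z_i\Big).$$

By concavity, $Z$ increases up to $b$. Hence $f(a)=\alpha_a$ and $f(b)=\alpha_b$. At every other node $f(j)<\alpha_j$. This follows from (6) when $j\le c$, and from $f(j)<0$ when $j>c$.

The increments $y_j-t$ of $Z$ are nonincreasing, so

$$f(j)-f(j-1)=-(y_j-t)_+/\gamma.$$

Let $f'$ come from a witness $(t',h',\gamma')$ for another pair $(a',b')$. The function

$$v\mapsto(v-t)_+/\gamma-(v-t')_+/\gamma'$$

is zero up to $\min(t,t')$, keeps one sign up to $\max(t,t')$, and is affine afterwards. So it changes sign at most once. Since $y_j$ is monotone, the increments of $f-f'$ also change sign at most once.

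If $a<a'<b<b'$, then $f-f'$ has signs $+,-,+,-$ at these nodes. Its increments would then change sign at least twice. So shielded pairs do not interleave, and we may take $S=2m$.

### D. Shielded pairs in case (c)

Let $\pi(t)$ be the leftmost node that maximizes $Z_j$. It is nonincreasing in $t$. The *winners* at $(t,\gamma)$ are the nodes that minimize $U_j$ over $j\le\pi(t)$.

At a witness for $(a,b)$ we have $\pi(t)>b$, and $U_j>Z_j\ge Z_c>h$ for $c<j\le\pi(t)$. So the winners there are exactly $a$ and $b$. Fix one witness for each shielded pair, and let

$$\psi(\gamma)=-\varepsilon+\max_{i<j}\frac{W_j-Y_i-\gamma\alpha_i}{j-i},\qquad \Omega=\{(t,\gamma):\gamma>\gamma_0,\ t<\psi(\gamma)\}.$$

The function $\psi$ is convex and decreasing. Since $U_b<Z_c$ at a witness, all witnesses project into $\Omega$ when $\varepsilon>0$ is small. Choose such an $\varepsilon$ for which no corner and no linear part of the graph of $\psi$ lies on a line $U_i=U_j$.

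At a point with $t\le\psi(\gamma)$, some $i<j$ have $U_i<Z_j$. Then $i<\pi(t)$, so the winning value is less than $\max_jZ_j$. By (3), no maximizer of $Z$ is a winner. A small change of $t$ moves $\pi$ only among these maximizers. Hence, near this point, the winners are the minimizers over the fixed set of nodes $j<\pi(t)$.

A *face* of $a$ is a connected component of the part of $\Omega$ where $a$ is the only winner. Each witness lies on a side shared by a face of $a$ and a face of $b$. The adjacency graph of the faces is planar. So the number of shielded pairs is at most three times the number of faces, which we now count.

*Faces with a side on the graph of $\psi$.* Split the graph into maximal arcs with a unique winner, and list the winners in order of increasing $\gamma$. Each arc borders one face. By the choice of $\varepsilon$, consecutive arcs have different winners.

Let $a<a'$. Along the graph $\pi$ is nondecreasing, so once $a'$ has won, both nodes remain at most $\pi$. Moreover,

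$$U_a-U_{a'}=Y_a-Y_{a'}+\gamma(\alpha_a-\alpha_{a'})+(a'-a)\psi(\gamma)$$

is convex in $\gamma$, so it cannot have signs $-,+,-$. The list therefore has no subsequence $a',a,a',a$, and hence no alternation of length five. There are at most $\lambda_3(m)$ such faces.

*Other faces.* We show that each node $a$ has at most one. Suppose it has two, $F$ and $F'$, with $\max_F\pi\le\max_{F'}\pi$. Take $\xi'\in F'$ where $\pi$ is largest. The boundary of $F$ meets the graph of $\psi$ in finitely many points. Choose $\xi\in F$ so that the segment from $\xi$ to $\xi'$ avoids them.

This segment first leaves $F$ at a point of $\Omega$ where $a$ ties with another winner $j$. Just before that point, $j\le\pi$ and $U_a<U_j$. By linearity, $U_a>U_j$ at $\xi'$. But $j\le\max_F\pi\le\pi(\xi')$, so $a$ does not win at $\xi'$, a contradiction.

We may thus take $S=3(m+\lambda_3(m))$. ∎

## V. Proof of Lemma 4

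The points of the line at which no node is high form an interval. Within it, the label is "none" on a subinterval and "low" elsewhere. This accounts for at most three intervals.

The rest of the line consists of at most two intervals. Let $\Sigma$ be one of them. On $\Sigma$ the set $H$ is nonempty, contains all high nodes, and contains no low node. So the label is "low" exactly when some low node lies to the left of $H$, and is "high" otherwise.

Fix a node $j$. Since $U_j-h$ is affine along the line, $j$ is low on an initial or a final part of $\Sigma$, possibly empty or all of $\Sigma$. On that part, exactly one of the following holds: $Z_i>h$ for some $i>j$, or $Z_i>h$ for some $i<j$. Both conditions are open and the part is connected. So $j$ stays on one side of $H$ for as long as it is low.

The set labeled "low" is therefore a union of initial and final parts of $\Sigma$, and its complement in $\Sigma$ is an interval. Each $\Sigma$ accounts for at most three intervals, which gives nine in total. The statement for the rightmost missed node follows by reversal. ∎
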